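# Learning the Maximum Tolerated Dose without De-escalation: Minimax Risk and Overdose Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Some phase I protocols never lower the dose and report the last dose as the maximum tolerated dose (MTD). We determine how well such a trial can perform with $N$ patients and no early stopping. Suppose outcomes are Gaussian with known variance $\sigma^2$. Consider monotone curves, possibly with jumps, that lie at least $\psi(u)\le1$ standard deviations from the target level at distance $u$ from the MTD. For every nondecreasing $\psi$, the minimax last-dose error on a unit dose range is within universal constants of $\int_0^1\min\{1,1/(N\psi(u)^2)\}\,du$. For $\psi(u)\asymp u^\nu$ with $\nu>1/2$, forbidding de-escalation therefore costs nothing in rate, although adapting to an unknown $\nu$ costs a factor $\log N$ in enrollment. Patients inside the trial do pay a price. Over curves of slope at least $\beta$, the minimax cumulative overdose-control loss with weight $\alpha$ is asymptotic to $(\sigma/\beta)\sqrt{2\alpha(1-\alpha)N\log N}$, compared with $O(\sqrt N)$ when doses may decrease. We also study escalation with overdose control (EWOC) without de-escalation, averaging over any monotone prior whose MTD has no atoms. With a fixed feasibility bound, all but finitely many patients are overdosed almost surely. One explicit rising bound gives Bayes last-dose error of at most the minimax order, for every such prior on a class with $\nu>1/2$.

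## 1 Introduction

A phase I cancer trial looks for the highest dose whose risk of dose-limiting toxicity (DLT) is acceptable. EWOC treats each patient at a low quantile of the current MTD posterior (Babb et al., 1998). Lee (2026) combines EWOC with monotone Bayesian trees for continuous toxicity. His protocol imposes *Only Escalation*, so the dose never decreases, and it uses the last administered dose as the MTD estimate.

This restriction changes the statistical problem. A dose above the MTD can be recognized only after it has been given, and by then the error is permanent. Lee (2026) proves a reachability bound, which reflects the dose controls but not the noise. He also proves posterior consistency when every dose cell is sampled persistently, and observes that Only Escalation prevents such sampling. That work leaves two questions open. What accuracy can any design achieve under the restriction? Does EWOC achieve it?

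We answer the first question for Gaussian outcomes with known variance, over monotone curves with a prescribed minimum rate of departure from the target. Theorem 1 gives the order of the minimax last-dose error and of the minimax cumulative loss for every such class. Each risk has a critical growth exponent, and Theorem 2 gives the exact constant there. For cumulative loss, the critical case is the usual assumption of a slope bounded below. Theorem 3 gives the cost of not knowing the exponent when it exceeds $1/2$.

We answer the second question on average over the prior, allowing unknown variance and requiring an MTD prior without atoms. Theorem 4 shows that EWOC with a fixed feasibility bound is inconsistent under Only Escalation. It also shows that changing only the feasibility schedule brings the error down to the minimax order for exponents above $1/2$.

**Novelty.** Appendix A reviews related methods. To our knowledge, these are the first matching risk bounds and exact constants for stochastic root finding with nondecreasing queries. They rest on an inequality between expected overshoot and time spent (Proposition 8), and on a design that attains it asymptotically by tying the dose to the running maximum of a log-likelihood ratio.

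## 2 Dose finding under Only Escalation

### 2.1 Problem setup

Rescale the dose range to $[0,1]$. Patient $i$ receives dose $X_i$ and has response $Y_i=f(X_i)+\epsilon_i$. The curve $f$ is nondecreasing and the errors are independent $\mathcal N(0,\sigma^2)$. A DLT is the event $Y_i\ge\eta$. A dose is acceptable if its DLT probability $p(x)$ is at most $\theta=1-\gamma$.

Define the safety margin and its observed version by

$$
g(x)=\frac{\eta-f(x)}{\sigma}-\Phi^{-1}(\gamma),\qquad Z_i=\frac{\eta-Y_i}{\sigma}-\Phi^{-1}(\gamma)=g(X_i)+e_i .
$$

Here $g$ is nonincreasing and the $e_i$ are standard normal. The MTD is $\xi=\sup(\{0\}\cup\{x:g(x)\ge0\})$. Throughout Section 2, $\sigma$ is known.

An *escalation-only design* chooses each dose from the earlier observations, possibly with randomization, subject to $X_1\le\dots\le X_N$. It may depend on $N$. Patients are treated one at a time, and there is no stopping on DLT counts.

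**Definition 1 (Envelope class).** An envelope is a nondecreasing function $\psi:(0,1]\to[0,1]$. The class $\mathcal G(\psi)$ consists of all nonincreasing $g$ with

$$
|g(x)|\ge\psi(|x-\xi|)\qquad\text{for all }x\ne\xi .
$$

For $s,\nu>0$, write $\psi_{s,\nu}(u)=\min(su^\nu,1)$.

No upper bound is placed on the slope, and jumps are allowed. We use the last-dose error and the EWOC loss $\ell_\alpha(x,\xi)=\alpha(\xi-x)_++(1-\alpha)(x-\xi)_+$, where $0<\alpha<1$. The minimax risks over escalation-only designs are

$$
R_N(\psi)=\inf\sup_{g\in\mathcal G(\psi)}\mathbb E_g|X_N-\xi|,\qquad
S_N(\psi)=\inf\sup_{g\in\mathcal G(\psi)}\mathbb E_g\sum_{i=1}^N\ell_\alpha(X_i,\xi).
$$

### 2.2 Minimax risk

**Theorem 1 (Minimax risk for every envelope).** *Let $\omega(u)=\min\{1,1/(N\psi(u)^2)\}$. For every envelope $\psi$ and every $N\ge1$,*

$$
R_N(\psi)\asymp\int_0^1\omega(u)\,du,\qquad
S_N(\psi)\asymp N\Big(\int_0^1u\,\omega(u)\,du\Big)^{1/2}.
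$$

*The implied constants are universal in the first relation and depend only on $\alpha$ in the second.*

Appendix D gives the proof. The upper bounds use the envelope only below the MTD. Table 1 evaluates the integrals for power envelopes.

**Table 1.** Orders of the minimax risks for $\psi_{s,\nu}$ with $s$ fixed.

| Exponent | Last-dose error $R_N$ | Cumulative loss $S_N$ |
|---|---|---|
| $\nu<1/2$ | $1/N$ | $\sqrt N$ |
| $\nu=1/2$ | $(\log N)/N$ | $\sqrt N$ |
| $1/2<\nu<1$ | $N^{-1/(2\nu)}$ | $\sqrt N$ |
| $\nu=1$ | $N^{-1/2}$ | $\sqrt{N\log N}$ |
| $\nu>1$ | $N^{-1/(2\nu)}$ | $N^{1-1/(2\nu)}$ |

No design improves on the order $N^{-1/(2\nu)}$, even if it may lower the dose. This is the usual two-point bound (cf. Castro and Nowak, 2008). Take an interval of length $(s^2N)^{-1/(2\nu)}$ and two curves equal to $1$ on its left and $-1$ on its right. Inside it, let them switch from $N^{-1/2}$ to $-N^{-1/2}$ after one third and two thirds of its length, respectively. The Kullback–Leibler divergence between the two trials is at most $2$ under every design.

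Thus Only Escalation does not affect the last-dose rate when $\nu>1/2$. For steeper crossings, the error cannot fall below order $1/N$.

### 2.3 Exact constants at the critical exponents

**Theorem 2 (Sharp asymptotics).** *Fix $s>0$ and $\alpha\in(0,1)$. As $N\to\infty$,*

$$
\text{(a)}\quad S_N(\psi_{s,1})\sim\frac{\sqrt{2\alpha(1-\alpha)N\log N}}{s},
\qquad\qquad
\text{(b)}\quad R_N(\psi_{s,1/2})\sim\frac{2\log N}{s^2N}.
$$

*Part (a) also holds over the smaller class of curves with $g(x)-g(y)\ge s(y-x)$ for all $x<y$.*

In the original units, (a) equals $(\sigma/\beta)\sqrt{2\alpha(1-\alpha)N\log N}$ for mean curves of slope at least $\beta$. If doses may decrease, the projected Robbins–Monro recursion applied to the signs of the $Z_i$ has mean squared error $O(1/n)$ on this class (Nemirovski et al., 2009). Its cumulative loss is $O(\sqrt N)$. The curves that force the extra logarithm are linear apart from one jump at the MTD.

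The constant has a simple explanation, which Appendix E makes rigorous. Where the margin $g$ is small, a design with expected overshoot $\varepsilon$ can advance by at most about $\varepsilon g^2/2$ per patient. Each factor $e$ in distance to the MTD then costs $2\alpha/(s^2\varepsilon)$ in underdosing, and there are $\frac12\log N$ such factors. Overshoot costs $(1-\alpha)N\varepsilon$. The optimal design lowers $\varepsilon$ as it proceeds, so that the total is the same wherever a jump occurs.

### 2.4 Allocation and adaptation

All designs in this section are sequences of the following stage. The first stage starts at dose $0$, and each later stage starts at the preceding exit dose. Patients remaining after the last stage receive its exit dose.

**Algorithm 1. One stage of likelihood-ratio escalation**

*Require:* starting dose $x$, stage size $n$, working margin $\lambda\in(0,1]$, and a nondecreasing map $h$ with $h(0)=0$.

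1. Set $W_0=W_0^*=0$.
2. For $t=1,\dots,n$:
   - Assign the dose $\min\{1,x+h(W^*_{t-1})\}$ and observe $Z_t$.
   - Set $W_t=W_{t-1}+\min\{\lambda Z_t-\lambda^2/2,\ 2\sqrt\lambda\}$.
   - Set $W_t^*=\max(W^*_{t-1},W_t)$.
3. Return the exit dose $\min\{1,x+h(W_n^*)\}$.

Theorems 1 and 2 use $h(w)=\varepsilon(w-d)_+$. No step then exceeds $2\varepsilon$, so any upward cap of at least that size is respected. An exponential map removes the need to know $s$ and $\nu$.

**Theorem 3 (The cost of an unknown exponent).**

*(a) For each $N\ge2$ there is one escalation-only design such that, for all $\nu>1/2$ and $0<s\le1$,*

$$
\sup_{g\in\mathcal G(\psi_{s,\nu})}\mathbb E_g|X_N-\xi|\le C_\nu\Big(\frac{\log N}{s^2N}\Big)^{1/(2\nu)} .
$$

*(b) Fix $1/2<\nu_1<\nu_2$ and $0<s\le1$. There is $c>0$ such that, for all large $N$ and every escalation-only design, this supremum is at least $c(\log N/N)^{1/(2\nu)}$ for some $\nu\in[\nu_1,\nu_2]$.*

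Appendix F gives the proof.

## 3 EWOC under the trial protocol

Let $\Pi$ be any prior on $(f,\sigma)$ under which $f$ is nondecreasing and $\xi$ has no atoms. In this section, probabilities and expectations average over $\Pi$. Let $\mathcal F_n$ be the history of the first $n$ patients, and let $Q_n(\alpha)$ be the lower $\alpha$-quantile of the exact MTD posterior. With an upward cap $\Delta\in(0,1]$ and feasibility bounds $\alpha_n$, EWOC with Only Escalation assigns

$$
X_n=\max\big\{X_{n-1},\ \min(Q_{n-1}(\alpha_n),\,X_{n-1}+\Delta)\big\},\qquad X_0=0. \tag{1}
$$

For constant $\alpha_n$, this is the allocation rule of Lee (2026) without its numerical inward margin.

**Theorem 4 (Fixed and rising feasibility bounds).** *Let $0<\alpha\le1/2$.*

*(a) Suppose $\alpha_n=\alpha$ and the trial continues indefinitely. Then $\lim_nX_n>\xi$ almost surely. Hence all but finitely many patients are overdosed, and the last dose is inconsistent.*

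*For a trial with $N$ patients, use instead*

$$
\alpha_n=\alpha\,2^{\,1-\lfloor N/n\rfloor}. \tag{2}
$$

*(b) Let $\nu>1/2$ and $s>0$. If, $\Pi$-almost surely, $\theta-p(x)\ge s(\xi-x)^\nu$ for all $x<\xi$, then*

$$
\mathbb E|X_N-\xi|\le C_\nu(\alpha s^2N)^{-1/(2\nu)}+16\cdot2^{-\sqrt{N\Delta}/2}.
$$

*(c) If instead $\Pi\{0\le\theta-p(x)\le\lambda\}\le K\lambda$ for some $K$ and all $x$ and $\lambda>0$, then $\mathbb E|X_N-\xi|=O(\sqrt{\log N/N})$ for fixed $K,\alpha,\Delta$.*

The schedule (2) depends on neither $s$ nor $\nu$, and $C_\nu$ does not depend on the prior. A margin of at least $\psi\le1$ implies $\theta-p\ge c_\gamma\psi$. Part (b) therefore applies to every prior on $\mathcal G(\psi_{s,\nu})$ whose MTD has no atoms, and gives the order in Table 1. This does not conflict with Theorem 3(b), since the prior is assumed to lie in one class.

Part (c) covers the monotone BART prior of Chipman et al. (2022), in the constrained-product form used by Lee (2026), provided the cuts are continuous and we condition on $0<\xi<1$. That prior is an ordinary BART prior conditioned on an event of positive probability. Under ordinary BART, $f(x)$ has a fixed normal law independent of $\sigma$, and Lee's variance prior has $\mathbb E\sigma<\infty$. These facts give the bound $K\lambda$. The MTD is a cut point, so it has no atoms.

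The main step is a bound on underdosing that requires no growth condition.

**Proposition 5 (Underdosing under any prior).** *Suppose rule (1) uses a constant bound $\alpha$ for $n\ge2/\Delta$ consecutive patients, the last of whom receives dose $X$. For every $\lambda>0$,*

$$
\Pr\{\theta-p(X)\ge\lambda\}\le4\exp(-\alpha n\lambda^2/128).
$$

Whenever the predicted risk is below target, the next response tends to lower the logarithm of the posterior overdose probability. Escalation restores that probability to $\alpha$. Since the MTD is crossed only once, the expected total restored is at most one. Appendix G proves the proposition and Theorem 4.

## 4 Discussion

Only Escalation affects estimation and treatment differently. When the slope is bounded below, the last dose can still be $\sqrt N$-consistent, but the worst-case cumulative loss gains a factor $\sqrt{\log N}$. A fixed feasibility bound fails because it accepts the same chance of a permanent error at every escalation. Schedule (2) postpones most of that risk until the remaining steps are small.

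The constants in our finite-sample bounds are not tuned, and we make no claim about performance with 45 patients. Theorem 4 concerns prior-averaged error under exact posteriors. It does not cover projected posteriors such as isotonic BART, fixed grids of cuts, or stopping on DLT counts. The exact constant for the last-dose error at $\nu=1$ remains open.

## Guide to the supplementary material

| Section | Contents |
|---|---|
| A | Related methods |
| B–C | Upper and lower bounds on the speed of escalation |
| D–F | Proofs of Theorems 1–3 |
| G | Proofs for EWOC |

## A Related methods

**Overdose control.** Eichhorn and Zacks (1973) and Zacks et al. (1998) study feasible dose sequences in parametric models where the dose may decrease. Bartroff and Lai (2010) plan for cumulative EWOC loss. Babb and Rogatko (2004) already recommend raising the feasibility bound during a trial. Theorem 4 supplies a schedule and a rate under Only Escalation. Lee (2026) notes that holding the dose can violate the nominal bound, and part (a) gives the long-run consequence.

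**Root finding with unrestricted moves.** This problem goes back to Robbins and Monro (1951). Castro and Nowak (2008) obtain minimax rates under power growth, and Frazier et al. (2019) analyze probabilistic bisection. Without knowing $\nu$, Yu et al. (2026) attain error $(\log^3N/N)^{1/(2\nu)}$ at fixed confidence. Theorem 3(a) has a single logarithm and never lowers the dose. Unlike their result, it requires a known horizon and $\nu>1/2$. Logarithmic costs of adaptation are familiar from Lepski (1990).

**Monotone actions.** Chen (2021), Salem et al. (2021) and Jia et al. (2022) maximize an unknown reward using monotone action sequences, and are the closest earlier work on irreversibility. They obtain orders of regret for unimodal, smooth strongly concave, and parametric rewards. The observation that a monotone policy must test each region before leaving it comes from this literature, and it underlies Proposition 8(a).

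**Sequential tools.** The difference $W^*_t-W_t$ in Algorithm 1 is a CUSUM statistic (Page, 1954). Proposition 8(a) is a standard change of measure (Kaufmann et al., 2016). The integrated likelihood ratio in Proposition 8(b) is a dose-indexed version of the statistic of Shiryaev (1963). Charging squared error to information gained, as in Appendix G, follows Russo and Van Roy (2016).

## B Likelihood-ratio escalation

Put $\mu(\lambda)=\lambda^2/2-\lambda^3/4$, so that $\mu(\lambda)\ge\lambda^2/4$. Statements about one stage are conditional on the history before it.

**Proposition 6 (One stage).** *Run Algorithm 1 from dose $x$.*

*(a) Let $y\le1$, $w>0$ and $0<\delta\le1$. Suppose $g\ge\lambda$ on $[0,y)$, $x+h(w)\ge y$ and $n\mu(\lambda)\ge(1+\delta)w$. Then the exit dose is below $y$ with probability at most $e^{-\delta^2w/32}$.*

*(b) If $x>\xi$, then $\Pr(W_n^*\ge v)\le e^{-v}$ for $v\ge0$.*

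*(c) If $x\le\xi$, let $\tau$ be the first $t$ with $\min\{1,x+h(W_t^*)\}>\xi$. On $\{\tau\le n\}$,*

$$
W_n^*\le W_{\tau-1}^*+2\sqrt\lambda+\zeta,
$$

*where $\Pr(\zeta\ge v)\le e^{-v}$ for $v\ge0$, conditionally on the history through $\tau$.*

*Proof.* (a) Let $b=3/(2\sqrt\lambda)$. If the exit dose is below $y$, then every dose in the stage is below $y$ and $W_n<w$. Since $\lambda^2/2+\lambda b\le2\sqrt\lambda$, this implies

$$
\sum_{t=1}^n\{\lambda^2/2+\lambda\min(e_t,b)\}<w .
$$

We have $\mathbb E(e_t-b)_+\le\phi(b)/b^2\le b^{-4}\le\lambda^2/4$, so the sum has mean at least $n\mu$. It is a $\lambda\sqrt n$-Lipschitz function of $(e_1,\dots,e_n)$. Gaussian concentration bounds the probability by $\exp\{-(n\mu-w)^2/(2n\lambda^2)\}$. Now use $n\mu-w\ge\delta n\mu/2$, $\mu\ge\lambda^2/4$ and $n\mu\ge w$.

(b) Above the MTD, $g<0$, so $e^{W_t}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches $e^v$ with probability at most $e^{-v}$.

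(c) We have $W^*_\tau=W_\tau\le W^*_{\tau-1}+2\sqrt\lambda$. All later doses exceed $\xi$. Apply the argument of (b) to $\zeta=\max_{\tau\le t\le n}(W_t-W_\tau)$. ∎

We now join stages. Fix $0<\delta\le1$ and distances $1=u_0\ge u_1\ge\dots\ge u_J\ge0$. For stage $j$, choose $\lambda_j\in(0,1]$ with $\psi(u)\ge\lambda_j$ for $u>u_j$. Choose $\varepsilon_j,d_j>0$, and take

$$
h_j(w)=\varepsilon_j(w-d_j)_+,\qquad w_j\ge d_j+\frac{u_{j-1}-u_j}{\varepsilon_j},\qquad n_j=\Big\lceil\frac{(1+\delta)w_j}{\mu(\lambda_j)}\Big\rceil .
$$

Let $T$ be the first stage whose exit dose exceeds $\xi$, with $T=J$ if there is none. Put $F=\sum_{j=1}^Ju_{j-1}e^{-\delta^2w_j/32}$.

**Proposition 7 (A sequence of stages).** *If $\sum_jn_j<N$, then for every $g\in\mathcal G(\psi)$,*

$$
\begin{aligned}
\mathbb E(\xi-X_N)_+&\le u_J+F,\\
\mathbb E\sum_{i=1}^N(\xi-X_i)_+&\le\mathbb E\sum_{j\le T}n_ju_{j-1}+N(u_J+F),\\
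\mathbb E(X_N-\xi)_+&\le\mathbb E\big[(1+2\sqrt{\lambda_T})\,\varepsilon_T\big]+\sum_j\varepsilon_je^{-d_j}.
\end{aligned}
$$

*Proof.* Say that stage $j$ fails if its exit dose is below $\xi-u_j$. If no earlier stage failed, stage $j$ starts at or above $\xi-u_{j-1}$. By Proposition 6(a), it is the first to fail with probability at most $e^{-\delta^2w_j/32}$. In that case every later dose is at least $\xi-u_{j-1}$. If no stage fails, the final dose is at least $\xi-u_J$. This proves the first bound.

For the second bound, a patient in stage $j$ with no earlier failure is underdosed by at most $u_{j-1}$, and not at all if $j>T$. The preceding paragraph covers all other patients.

For the third bound, add the increases of $(X-\xi)_+$ over the stages. The map $h_j$ is $\varepsilon_j$-Lipschitz. By Proposition 6(c), given that stage $j$ crosses $\xi$, it contributes at most $(1+2\sqrt{\lambda_j})\varepsilon_j$ in expectation. By Proposition 6(b), a stage that starts above $\xi$ contributes at most $\varepsilon_j\mathbb E(W^*_{n_j}-d_j)_+\le\varepsilon_je^{-d_j}$. ∎

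Because doses never decrease, the total overdose $\sum_i(X_i-\xi)_+$ is at most $N(X_N-\xi)_+$.

## C Overshoot and time spent

Fix an escalation-only design, a reference curve $g_*$, an index $M\le N$ and an interval $I=(a,b]\subset[0,1]$. Write $P_*$ for the law of the trial under $g_*$, and put

$$
n(I)=\mathbb E_*\#\{i\le M:X_i\in I\}.
$$

**Proposition 8 (The cost of crossing an interval).**

*(a) Suppose $g=g_*$ on $[0,a]$ and $|g-g_*|\le\kappa$ on $I$. If $P_*(X_M>b)\ge7/8$ and $P_g(X_M>b)\le1/8$, then $n(I)\ge2/\kappa^2$.*

*(b) Let $(g_z)_{z\in I}$ be a measurable family with $g_z=g_*$ on $[0,z]$ and $|g_z-g_*|\le\kappa$ on $I$. Let $\Omega(I)=|I|^{-1}\int_I\mathbb E_{g_z}(X_M-z)_+\,dz$ be the average overshoot. Then*

$$
\Big\{\Omega(I)+\frac1N\Big\}\Big\{\frac{\kappa^2}2\,n(I)+\log(1+N)\Big\}\ge|I|\,P_*(X_M\ge b)^2 .
$$

*Proof.* Include the design's randomization in the initial history, so that each dose is determined by the past.

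(a) Stop the record when a dose above $b$ is first chosen, before its response is seen, or after $M$ patients. This record determines whether $X_M>b$. The Kullback–Leibler divergence between its laws under $g_*$ and $g$ is at most $\kappa^2n(I)/2$. By data processing, it is at least $\frac34\log7>1$.

(b) Let $\Lambda_t(z)$ be the likelihood ratio of $g_z$ to $g_*$, computed from the patients $i\le t$ with $X_i\in I$. Put $x_0=a$ and $x_t=\min\{\max(X_t,a),b\}$. Define

$$
G_t(x)=\frac1N+\int_a^x\Lambda_t(z)\,dz,\qquad\Psi(x)=G_{t-1}(x)\quad\text{for }x_{t-1}\le x<x_t .
$$

Fix $a<z<x<b$. The event $\{x_{t-1}\le x<x_t\}$ is determined before response $t$. On this event all earlier doses are at most $x$, so $\Lambda_{t-1}(z)$ is the full likelihood ratio. Hence

$$
P_{g_z}(X_M>x)=\sum_{t=1}^M\mathbb E_*\big[\Lambda_{t-1}(z)\,\mathbf 1\{x_{t-1}\le x<x_t\}\big].
$$

Integrating over $z$ and $x$ gives

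$$
\mathbb E_*\int_a^{x_M}\Psi(x)\,dx\le|I|\,\{\Omega(I)+1/N\}. \tag{3}
$$

For $x_{t-1}<z<x_t$, no earlier dose exceeds $z$, so $\Lambda_{t-1}(z)=1$. Thus $\Psi$ has slope one on $[x_{t-1},x_t)$, and

$$
\int_a^{x_M}\frac{dx}{\Psi(x)}=\sum_{t=1}^M\log\frac{G_{t-1}(x_t)}{G_{t-1}(x_{t-1})}
=\log\{NG_M(x_M)\}-\sum_{t=1}^M\log\frac{G_t(x_t)}{G_{t-1}(x_t)} .
$$

Since $\mathbb E_*G_M(b)=1/N+|I|$, the first term on the right has mean at most $\log(1+N)$.

The last ratio equals one unless $X_t\in I$. In that case it is a weighted average of the constant $1$ and of Gaussian likelihood ratios with mean shifts at most $\kappa$. The weights are determined by the past. By Jensen's inequality, the negative logarithm of the ratio has conditional mean at most $\kappa^2/2$. Therefore

$$
\mathbb E_*\int_a^{x_M}\frac{dx}{\Psi(x)}\le\frac{\kappa^2}2\,n(I)+\log(1+N). \tag{4}
$$

By Cauchy–Schwarz, the product of the left sides of (3) and (4) is at least $\{\mathbb E_*(x_M-a)\}^2\ge|I|^2P_*(X_M\ge b)^2$. ∎

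## D Minimax risk for every envelope

*Proof of Theorem 1.* Put

$$
r=\int_0^1\omega(u)\,du,\qquad\tilde r=\Big(\int_0^12u\,\omega(u)\,du\Big)^{1/2}.
$$

Since $0\le\omega\le1$, we have $r\le\tilde r$. The loss $\ell_\alpha$ is comparable to absolute error, so we use absolute error throughout.

**Upper bounds.** If $N<288$, then $\omega\ge1/288$ and any design suffices. Otherwise choose $J\ge1$ with $N/288<4^J\le N/72$. Apply Proposition 7 with $\delta=1$, a common value $\varepsilon_j=\varepsilon$, and

$$
\lambda_j=2^{-j},\qquad u_j=\big|\{u:\psi(u)\le2^{-j}\}\big|,\qquad d_j=J-j+1,\qquad w_j=d_j+u_{j-1}/\varepsilon .
$$

For every $u$,

$$
\sum_{j=1}^J4^j\,\mathbf 1\{\psi(u)\le2^{1-j}\}\le\tfrac43\min\{4^J,4/\psi(u)^2\}\le6N\omega(u).
$$

Integrating against $du$ and against $2u\,du$ gives

$$
\sum_j4^ju_{j-1}\le6Nr,\qquad\sum_j4^ju_{j-1}^2\le6N\tilde r^2. \tag{5}
$$

We have $n_j\le9\cdot4^jw_j$ and $\sum_j4^jd_j\le2\cdot4^J$. Hence $\sum_jn_j\le54Nr/\varepsilon+N/4<N$ whenever $\varepsilon\ge108r$.

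Where $\psi\le2^{-J}$ we have $\omega\ge1/288$, so $u_J\le288r$. Also,

$$
F=\sum_ju_{j-1}e^{-u_{j-1}/(32\varepsilon)}e^{-d_j/32}\le C\varepsilon,\qquad\mathbb E(X_N-\xi)_+\le4\varepsilon .
$$

Taking $\varepsilon=108r$ gives $R_N\le Cr$.

For the cumulative loss take $\varepsilon=108\tilde r$. By (5) and Cauchy–Schwarz,

$$
\sum_jn_ju_{j-1}\le\frac{54N\tilde r^2}\varepsilon+9\Big(\sum_j4^jd_j^2\Big)^{1/2}(6N\tilde r^2)^{1/2}\le CN\tilde r .
$$

The other terms from Proposition 7 contribute at most $CN\varepsilon$. Thus $S_N\le CN\tilde r$.

**Lower bounds.** Let $\bar\psi=\max(\psi,N^{-1/2})$, so that $\bar\psi^{-2}=N\omega$. Suppose that for some $M\le N$ and $\rho>0$, a design has $\mathbb E_g|X_M-\xi|\le\rho/8$ throughout $\mathcal G(\psi)$. Below, integrals from $2\rho$ to $1$ are zero if $2\rho>1$.

Take $g_*(x)=\bar\psi(1-x)$ for $x<1$ and $g_*(1)=0$. Its MTD is $1$. For each $k\ge1$ with $z_k=1-(k+1)\rho\ge0$, let $g_k$ equal $g_*$ on $[0,z_k]$ and $-\bar\psi(x-z_k)$ above $z_k$. Its MTD is $z_k$. All these curves lie in $\mathcal G(\psi)$.

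On $I_k=(z_k,z_k+\rho]$ we have $|g_k-g_*|\le2\bar\psi((k+1)\rho)$. Markov's inequality verifies both probability conditions of Proposition 8(a). Hence

$$
n(I_k)\ge\tfrac12N\,\omega((k+1)\rho). \tag{6}
$$

The intervals $I_k$ are disjoint and $\omega$ is nonincreasing. Summing (6) gives $\int_{2\rho}^1\omega\le2\rho$, so $r\le4\rho$. With $M=N$, this proves $R_N\ge r/32$.

Next suppose the expected cumulative absolute error is at most $N\rho/16$ throughout the class. Take $M=\lceil N/2\rceil$. Monotone doses satisfy $|X_M-\xi|\le(2/N)\sum_i|X_i-\xi|$, so (6) holds again. Under $g_*$, a patient in $I_k$ has error at least $k\rho\ge(k+2)\rho/3$. Therefore

$$
\frac{N\rho}{16}\ge\sum_kk\rho\,n(I_k)\ge\frac N{6\rho}\int_{2\rho}^1u\,\omega(u)\,du .
$$

It follows that $\tilde r^2\le5\rho^2$, which proves the lower bound on $S_N$. ∎

## E Exact constants

We prove Theorem 2. Fix $0<\delta<1/4$ and put $u_j=e^{-\delta j}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They may depend on $\delta,s,\alpha$, but are uniform in $j$, the curve and the design. We let $\delta\to0$ at the end of each argument. Write

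$$
L=\tfrac12\log N,\qquad A=\frac{2\sqrt{\alpha(1-\alpha)NL}}s ,
$$

so that $A$ is the value claimed in part (a).

### E.1 Upper bounds

Apply Proposition 7 with

$$
\lambda_j=\min\{\psi(u_j),\delta^2\},\qquad d_j=d=(\log N)^{1/8},\qquad w_j=d+(u_{j-1}-u_j)/\varepsilon_j .
$$

In both parts, $J=O(\log N)$ and all $\varepsilon_j$ have a common order $\bar\varepsilon$, which is at most $N^{-1/3}$ for large $N$. Since $u_{j-1}-u_j=(1-e^{-\delta})u_{j-1}$, we get $F=O(J\bar\varepsilon e^{-\delta^2d/32})$. Hence

$$
F=o(\bar\varepsilon),\qquad\mathbb E(X_N-\xi)_+\le(1+2\delta)\,\mathbb E\varepsilon_T+o(\bar\varepsilon). \tag{7}
$$

Only $O(1)$ stages have $\psi(u_j)>\delta^2$, and each of them has $n_j=O(1/\bar\varepsilon)$. For the other stages there is an absolute constant $K$ such that

$$
n_j\le(1+K\delta)\frac{2\delta u_j}{\varepsilon_j\psi(u_j)^2}+O\Big(\frac d{\psi(u_j)^2}\Big). \tag{8}
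$$

**Part (a).** Let $J$ be the last index with $u_J\ge N^{-1/2}(\log N)^{1/4}$. Put $v_j=\delta j/L\le1$ and

$$
\varepsilon_j=\frac{A\sqrt{1+\delta-v_j}}{(1-\alpha)N}.
$$

Here $\bar\varepsilon=\sqrt{\log N/N}$. By (8), $\sum_jn_j=O(1/(\bar\varepsilon u_J)+d/u_J^2)=o(N)$, so the stages fit in the trial.

The quantities $Nu_J$, $NF$, $1/\bar\varepsilon$ and $\sum_jd/u_j$ are all $o(A)$. By (8), the remaining underdosing loss in stage $j$ is at most

$$
(1+K\delta)e^\delta\frac{2\alpha\delta}{s^2\varepsilon_j}=(1+K\delta)e^\delta A\,\frac{v_j-v_{j-1}}{2\sqrt{1+\delta-v_j}} .
$$

The sum over $j\le T$ is a Riemann sum. The expected underdosing loss is therefore at most

$$
(1+K\delta)e^\delta A\,\mathbb E\big[\sqrt{1+\delta}-\sqrt{1+\delta-v_T}\,\big]+o(A).
$$

By (7), the expected overdosing loss is at most $(1+2\delta)A\,\mathbb E\sqrt{1+\delta-v_T}+o(A)$. The total is at most $(1+K'\delta)A+o(A)$, with $K'$ absolute.

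**Part (b).** Let $J$ be the last index with $u_J\ge(\log N)^{1/2}/N$. Use the common value

$$
\varepsilon=\{1+(K+1)\delta\}\,\frac{2\log N}{s^2N}.
$$

Since $\delta J\le\log N$, (8) gives $\sum_jn_j\le(1+K\delta)\,2\log N/(s^2\varepsilon)+o(N)$, which is below $N$ for large $N$. Since $u_J=o(\varepsilon)$, Proposition 7 and (7) give $\mathbb E|X_N-\xi|\le(1+2\delta+o(1))\varepsilon$.

### E.2 Lower bounds

Let $I_j=(1-u_{j-1},\,1-u_j]$.

**Part (a).** Take $g_*(x)=s(1-x)$ and

$$
g_z(x)=\begin{cases}s(1-x),&x\le z,\\ s(z-x),&x>z.\end{cases}
$$

These curves lie in the smaller class of the theorem, and $g_z$ has MTD $z$. For $z\in I_j$, the two curves differ by at most $su_{j-1}$.

Suppose a design has expected cumulative loss at most $B$ on all these curves. We may assume $B\le A$. Put $M=\lceil\delta N\rceil$ and $J=\lfloor(1-\delta)L/\delta\rfloor$, so that $u_J\ge N^{-(1-\delta)/2}$. Define

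$$
b_j=(1-\alpha)\{N\Omega(I_j)+1\},\qquad U_j=\alpha\sum_{k=1}^ju_k\,n(I_k),
$$

with $U_j=0$ for $j\le0$. We derive two inequalities between these sequences.

First, fix an integer $m$ with $e^{-\delta(m-1)}\le\delta$, and let $z\in I_j$. Until a dose above $z$ is given, the trial has the same law under $g_z$ and $g_*$, and it never returns below $z$. So the expected counts $n(I_k)$, $k<j$, are the same under both curves. Under $g_z$, a patient in $I_k$ with $k\le j-m$ is underdosed by at least $u_k-u_{j-1}\ge(1-\delta)u_k$. In addition, at least $(1-\delta)N$ patients receive $X_M$ or more. Averaging over $z\in I_j$ gives

$$
U_{j-m}+b_j\le B':=\frac B{1-\delta}+1,\qquad1\le j\le J. \tag{9}
$$

Second, if $X_M<1-u_J$, then under $g_*$ each of the first $M$ patients loses at least $\alpha u_J$. Hence

$$
P_*(X_M<1-u_J)\le\frac B{\alpha Mu_J}=o(1).
$$

By (9), $\{\Omega(I_j)+1/N\}\log(1+N)=o(|I_j|)$. Proposition 8(b) now gives

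$$
\{\Omega(I_j)+1/N\}\,n(I_j)\ge(1-o(1))\frac{2|I_j|}{s^2u_{j-1}^2}.
$$

Since $|I_j|u_j/u_{j-1}^2\ge\delta(1-2\delta)$, for large $N$ we obtain

$$
b_j\,(U_j-U_{j-1})\ge D:=(1-3\delta)\frac{\delta A^2}{2L},\qquad1\le j\le J. \tag{10}
$$

Set $y_j=B'-U_j$. This sequence is nonincreasing, and (9) makes it positive for $j\le J-m$. By (9) and (10), $y_{j-m}(y_{j-1}-y_j)\ge D$.

Since $\sum_{j=1}^{J-m}(y_{j-m}-y_j)\le mB'$, all but at most $m/\delta$ of these indices satisfy $y_{j-m}\le y_j+\delta B'$. Summing over the indices that do gives

$$
D\,(J-m-m/\delta)\le\sum_{j=1}^{J-m}(y_j+\delta B')(y_{j-1}-y_j)\le(\tfrac12+\delta)B'^2 .
$$

The left side is $(1-3\delta)(1-\delta)A^2/2+o(A^2)$. Letting $N\to\infty$ and then $\delta\to0$ gives $\liminf B/A\ge1$.

**Part (b).** Take $g_*(x)=s\sqrt{1-x}$. Let $g_z$ equal $g_*$ on $[0,z]$ and $-s\sqrt{x-z}$ above $z$. For $z\in I_j$, the two curves differ on $I_j$ by at most $(1+\sqrt\delta)s\sqrt{u_{j-1}}$.

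Suppose a design has last-dose risk at most $R\le2\log N/(s^2N)$ on these curves. Put $M=N$ and $J=\lfloor(1-\delta)(\log N)/\delta\rfloor$, so that $u_J\ge N^{-(1-\delta)}$. Then $P_*(X_N<1-u_J)\le R/u_J=o(1)$. Also $\Omega(I_j)\le R$ and $(R+1/N)\log(1+N)=o(|I_j|)$. Proposition 8(b) gives

$$
n(I_j)\ge(1-o(1))\,\frac{2(1-e^{-\delta})}{(1+\sqrt\delta)^2s^2(R+1/N)},\qquad1\le j\le J.
$$

These counts sum to at most $N$. Letting $N\to\infty$ and then $\delta\to0$ gives $\liminf Rs^2N/(2\log N)\ge1$. ∎

## F Adaptation to the exponent

*Proof of Theorem 3(a).* Let $\lambda_0^2=2000\log(N+1)/N$. If $\lambda_0>1$, the bound is trivial. Otherwise put $\lambda_k=2^k\lambda_0$, and let $K$ be the last index with $\lambda_K\le1$. Run stages in the order $k=K,K-1,\dots,0$, with

$$
\rho_k=\frac{(k+1)^2}{64\cdot4^k},\qquad h_k(w)=\frac{e^{\rho_kw}-1}N,\qquad w_k=\frac{\log(N+1)}{\rho_k},\qquad n_k=\Big\lceil\frac{2w_k}{\mu(\lambda_k)}\Big\rceil .
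$$

Then $\rho_k\le1/64$ and $n_k\le9w_k/\lambda_k^2=0.288N/(k+1)^2$. The stages therefore use fewer than $N/2$ patients.

Let $u_k=(\lambda_k/s)^{1/\nu}$. Since $h_k(w_k)=1$, Proposition 6(a) applies from any starting dose. Stage $k$ exits below $\xi-u_k$ with probability at most $e^{-w_k/32}\le N^{-2}$. In particular, $\mathbb E(\xi-X_N)_+\le u_0+N^{-2}$.

Let $D_k=(\xi-x)_+$, where $x$ is the starting dose of stage $k$. Then $\mathbb ED_k\le u_{k+1}+N^{-2}$. This includes $k=K$, because $u_{K+1}>1$. By Proposition 6(b) and (c), the conditional mean increase of $(X-\xi)_+$ during stage $k$ is at most

$$
\Big(D_k+\frac1N\Big)\Big(\frac{e^{2\rho_k}}{1-\rho_k}-1\Big)\le4\rho_k\Big(D_k+\frac1N\Big).
$$

Consequently,

$$
\mathbb E|X_N-\xi|\le Cu_0\sum_{k\ge0}(k+1)^22^{-k(2-1/\nu)}+\frac CN .
$$

The series converges for $\nu>1/2$, and $u_0\ge1/N$. ∎

*Proof of Theorem 3(b).* Let $b^2=c_0\log N/N$, where $c_0\in(0,1]$ is chosen below. Let $g_z$ equal $b$ on $[0,z]$, $-b$ on $(z,2z]$, and $-1$ above $2z$. If $z=(b/s)^{1/\nu}$ and $N$ is large, then $g_z\in\mathcal G(\psi_{s,\nu})$.

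As $\nu$ ranges over $[\nu_1,\nu_2]$, these values of $z$ include a progression $z_k=4^kz_0$, $0\le k\le K$. For large $N$ we can take $K\ge c_1\log N$, where $c_1>0$ depends only on $\nu_1$ and $\nu_2$.

Suppose the last-dose risk at each $g_{z_k}$ is at most $z_k/16$. Apply Proposition 8(a) with reference curve $g_{z_K}$, $\kappa=2b$, and the disjoint intervals $(z_k,2z_k]$, $k<K$. Markov's inequality verifies its conditions. We obtain

$$
N\ge\frac K{2b^2}\ge\frac{c_1N}{2c_0},
$$

which is false when $c_0<c_1/2$. For such $c_0$, some $g_{z_k}$ has risk above $z_k/16$. For the corresponding exponent $\nu$, we have $z_k\ge c_0(\log N/N)^{1/(2\nu)}$. ∎

## G EWOC under Only Escalation

Each posterior is absolutely continuous with respect to the prior, so the MTD posterior has no atoms. Define

$$
q_t=\Pr(\xi<X_t\mid\mathcal F_{t-1}),\qquad q_t'=\Pr(\xi<X_t\mid\mathcal F_t).
$$

Rule (1) gives $q_t\ge\alpha_t$ unless the cap binds. Each time it binds, the dose rises by $\Delta$, so this happens at most $1/\Delta$ times.

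*Proof of Proposition 5.* Number the patients in the block $1,\dots,n$, and let $\mathcal F_0$ be the earlier history. Put

$$
B_t=\theta-\mathbf 1\{Y_t\ge\eta\},\qquad a_t=\theta-p(X_t),\qquad m_t=\mathbb E(B_t\mid\mathcal F_{t-1}),\qquad\chi_t=\mathbf 1\{q_t\ge\alpha\}.
$$

Then $a_t=\mathbb E(B_t\mid\mathcal F_{t-1},f,\sigma)$ and $\sum_t\chi_t\ge n/2$. Let $v_t=\chi_t(m_t)_+^2$, which is $\mathcal F_{t-1}$-measurable, and let $V=\sum_tv_t$.

**Information from one patient.** The ratio $\rho_t=(q_t'+\alpha)/(q_t+\alpha)$ is positive and has conditional mean one. It is therefore a density relative to the predictive law of $Y_t$. Since $a_t<0$ on $\{\xi<X_t\}$,

$$
\mathbb E(\rho_tB_t\mid\mathcal F_{t-1})=\frac{\mathbb E(\mathbf 1\{\xi<X_t\}a_t\mid\mathcal F_{t-1})+\alpha m_t}{q_t+\alpha}\le\frac{\alpha m_t}{q_t+\alpha}.
$$

If $\chi_t=1$ and $m_t>0$, this is at most $m_t/2$. As $B_t$ has range one, the predictive law and its reweighting by $\rho_t$ then differ by at least $m_t/2$ in total variation. Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, gives in all cases

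$$
\mathbb E(-\log\rho_t\mid\mathcal F_{t-1})\ge v_t/2 .
$$

**Total information.** Since doses never decrease, $q_{t+1}-q_t'=\Pr(X_t\le\xi<X_{t+1}\mid\mathcal F_t)\ge0$. Hence, for each $k$,

$$
\sum_{t=k}^n-\log\rho_t=\log\frac{q_k+\alpha}{q_n'+\alpha}+\sum_{t=k}^{n-1}\log\frac{q_{t+1}+\alpha}{q_t'+\alpha}\le\frac1\alpha+\frac1\alpha\sum_{t=k}^{n-1}(q_{t+1}-q_t').
$$

The events $\{X_t\le\xi<X_{t+1}\}$ are disjoint, so the last sum has conditional mean at most one. Thus

$$
\mathbb E\Big(\sum_{t=k}^nv_t\ \Big|\ \mathcal F_{k-1}\Big)\le\frac4\alpha\qquad\text{for every }k.
$$

We now use the energy inequality (Garsia, 1973). Bound $V^l$ by $l!\sum_{t_1\le\dots\le t_l}v_{t_1}\cdots v_{t_l}$ and condition successively, starting with the last index. This gives $\mathbb EV^l\le l!\,(4/\alpha)^l$. Therefore $\mathbb Ee^{\alpha V/8}\le2$.

**The last dose.** The sequence $a_t$ is nonincreasing. If $a_n\ge\lambda$, then

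$$
\frac{n\lambda}2\le\sum_t\chi_ta_t\le\sqrt{nV}+\sum_t\chi_t(B_t-m_t)+\sum_t\chi_t(a_t-B_t).
$$

The first term reaches $n\lambda/4$ with probability at most $2e^{-\alpha n\lambda^2/128}$. The second is a martingale for $(\mathcal F_t)$. The third is a martingale once $(f,\sigma)$ is added to the filtration. Their increments have conditional range at most one. By the Azuma–Hoeffding inequality, each reaches $n\lambda/8$ with probability at most $e^{-n\lambda^2/32}$. Adding the three probabilities proves the claim. ∎

*Proof of Theorem 4.* (a) Let $E=\{\lim_nX_n>\xi\}$. Almost surely no dose equals $\xi$, so $E$ coincides with $\{\lim_np(X_n)>\theta\}$. By the martingale strong law, $\lim_np(X_n)$ is the limiting observed DLT frequency. Thus $E$ is determined by the observations, and Lévy's theorem gives $\Pr(E\mid\mathcal F_{n-1})\to\mathbf 1_E$ almost surely. For all but finitely many $n$, however, $\Pr(E\mid\mathcal F_{n-1})\ge q_n\ge\alpha$. Hence $\Pr(E)=1$.

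For (b) and (c), we first bound overshoot by progress. If $X_{n-1}\le x<X_n$, then $x<Q_{n-1}(\alpha_n)$. Since $\alpha_n\le1/2$,

$$
\Pr(\xi\le x\mid\mathcal F_{n-1})\le\alpha_n\le2\alpha_n\Pr(\xi>x\mid\mathcal F_{n-1}).
$$

Integrating over $x$ gives

$$
\mathbb E\{(X_n-\xi)_+-(X_{n-1}-\xi)_+\}\le2\alpha_n\,\mathbb E\{(\xi-X_{n-1})_+-(\xi-X_n)_+\}. \tag{11}
$$

Let $t_j=\lfloor N/j\rfloor$ and $H_j=\mathbb E(\xi-X_{t_j})_+$. Schedule (2) equals $\alpha2^{1-j}$ on the block $t_{j+1}<n\le t_j$. Summing (11) block by block gives

$$
\mathbb E|X_N-\xi|\le H_1+\sum_{j\ge1}2^{1-j}H_{j+1}\le4\sum_{j\ge1}2^{-j}H_j . \tag{12}
$$

Because $H_j\le1$, the indices with $j(j+1)>N\Delta/4$ contribute at most $16\cdot2^{-\sqrt{N\Delta}/2}$. Every other block contains at least $N/\{2j(j+1)\}\ge2/\Delta$ patients. For those blocks, Proposition 5 gives

$$
\Pr\{\theta-p(X_{t_j})\ge\lambda\}\le4e^{-\lambda^2/\tau_j^2},\qquad\tau_j^2=\frac{256\,j^22^j}{\alpha N}. \tag{13}
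$$

(b) The growth condition and (13) give

$$
H_j\le\int_0^\infty4e^{-s^2u^{2\nu}/\tau_j^2}\,du\le C_\nu(\tau_j/s)^{1/\nu}.
$$

Insert this in (12). The series $\sum_jj^{1/\nu}2^{-j(1-1/(2\nu))}$ converges because $\nu>1/2$.

(c) If $\theta-p(X_{t_j})<\lambda$, then every $x\in[X_{t_j},\xi)$ satisfies $0\le\theta-p(x)\le\lambda$. Fubini's theorem and (13) give $H_j\le K\lambda+4e^{-\lambda^2/\tau_j^2}$. Take $\lambda=\tau_j\sqrt{\log N}$ and insert the result in (12). ∎
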